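# How Large Must a Minibatch Be for Gaussian Process Training? A Square-Root Law for Every Kernel, and How Nearby Sampling Escapes It

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatch stochastic gradient descent (SGD) fits the hyperparameters of a Gaussian process (GP) on $m$ observations at a time, and the result is then used with all $n$. We determine when this transfer is valid in a correctly specified model. Consider any $p$-parameter family of bounded kernels and any design, in any dimension. We prove that a minimizer of the uniform minibatch loss minimizes the full per-observation loss, and reproduces the leave-one-out predictions of the true model, up to an error $O(pn\log n/m^2)$. No eigendecay is assumed. The dependence on $n$ and $m$ is sharp up to the logarithm, and in high dimension no sampling rule succeeds with $m\le\sqrt n$. In fixed dimension, nearest-neighbor minibatches remove the dependence on $n$ for every design. Their error is $\tilde O(m^{-1/2})$ for Matérn kernels with unknown lengthscales, and polynomially small in $m$ for RBF kernels. For weighted sums of kernels, projected SGD attains these bounds from any initial point.

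## 1 Introduction

Gaussian processes provide flexible regression with uncertainty estimates, but evaluating their likelihood on $n$ observations by standard methods takes $O(n^3)$ time. Chen, Zheng, Al Kontar and Raskutti (2021) studied a simple remedy: draw $m$ observations, take a gradient step on their likelihood, and repeat. The resulting gradients are biased. Even so, they proved that the noise variance is recovered and that the full gradient becomes small.

Their theory uses a known kernel shape, independent inputs, and a prescribed eigendecay. In that regime the normalized loss is asymptotically insensitive to the signal variance. The theory therefore says little about data on which the choice of kernel changes the loss by a constant amount per observation. This is typical of data with many inputs or short lengthscales. Their experiments also favor nearest-neighbor minibatches, for which they leave convergence guarantees open, along with lengthscales and general sums of kernels.

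We ask the question behind these problems: *for which $m$ are hyperparameters that fit the minibatches also right for the whole data set?* Over all kernels and designs, the threshold is $\sqrt n$, up to a logarithm. With nearest-neighbor sampling in fixed dimension, the required $m$ does not depend on $n$.

### 1.1 Main Contributions

- **A universal transfer theorem.** Under uniform sampling, minibatch training costs $O(pn\log n/m^2)$ in full loss and in prediction error (Theorem 1). The kernels may be nonstationary and nonlinear in their parameters.
- **Guarantees for nearby sampling.** In fixed dimension, the error is bounded in terms of $m$ alone, with no assumption on the design (Theorem 2).
- **Convergence of the iterates.** For sums of kernels, with no common eigenvectors required, SGD reaches these error levels (Theorem 3).
- **Matching lower bounds.** The rate $n/m^2$, the threshold $\sqrt n$, and the exponent $1/2$ for nearby sampling are all sharp in the two-parameter RBF model (Theorem 4).

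Theorem 1 rests on an inequality of independent interest. A random fraction $m/n$ of the coordinates of a noisy Gaussian vector retains at least order $(m/n)^2$ of the Kullback–Leibler (KL) divergence between two covariance models, however ill-conditioned they are.

### 1.2 Related Work

- **Minibatch training of GPs.** The closest work is Chen et al. (2021). Yue and Al Kontar (2021) extend it to federated learning under the same eigendecay conditions. Shoham and Avron (2025) remove the bias with different algorithms, for finite-dimensional feature spaces. Chang and Sung (2026) analyze deep GPs, assuming that the gradient bias decays.
- **Subsets and neighbors.** Hayashi et al. (2019) study prediction from a random subsample, and Allison et al. (2026) study prediction from nearest neighbors. Our predictions use the full data. Bachoc et al. (2018) and Zhang et al. (2021) treat composite and Vecchia likelihoods under fixed-domain asymptotics. Qaqish et al. (2026) obtain sharp fixed-domain rates for the full RBF likelihood. These results do not compare minibatch and full training uniformly over designs.
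- **Quadratic loss of information.** The square of the sampling fraction appears in covariance estimation from incomplete or compressed vectors (Lounici, 2014; Azizyan et al., 2015). Square-root sample sizes appear in estimating explained variance (Kong and Valiant, 2018) and kernel sums (Backurs et al., 2021). We know of no earlier version that holds for the likelihood of an arbitrary GP family.

Tools taken from elsewhere are credited where they are used.

### 1.3 Organization

Section 2 defines the model and the algorithm. Section 3 states the results, and Section 4 gives the key lemmas and proves Theorems 1 and 2. Sections 5 and 6 contain open problems and a conclusion. The appendices complete the proofs.

## 2 Problem Setup

**Notation.** For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. For $V\subset[n]$, $\Sigma_V$ is a principal submatrix, and $\Sigma^{[V]}$ is $(\Sigma_V)^{-1}$ padded with zeros to size $n\times n$. We write $\mathrm{KL}(\Sigma\|\Sigma')$ for the divergence of $\mathcal N(0,\Sigma)$ from $\mathcal N(0,\Sigma')$. Constants $c,C>0$ may change from line to line.

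The inputs $x_1,\dots,x_n$ are arbitrary and fixed. Random designs are covered by conditioning. Each $\theta\in\Theta$ specifies a kernel $k_\theta$ and a noise variance $\sigma_\theta^2$. We observe
$$y\sim\mathcal N(0,\Sigma_*),\qquad \Sigma_*=\Sigma_{\theta^*},\qquad \Sigma_\theta=(k_\theta(x_i,x_j))_{i,j}+\sigma_\theta^2I,$$
with $\theta^*\in\Theta$. Up to a constant, the normalized negative log-likelihood of a subset $V$ is
$$\ell_V(\theta)=\frac1{2|V|}\left[y^\top\Sigma_\theta^{[V]}y+\log\det(\Sigma_\theta)_V\right].$$
The full loss is $\ell=\ell_{[n]}$.

Let $\hat y_i(\theta)$ and $v_i(\theta)$ be the predictive mean and variance of $y_i$ given the other $n-1$ responses. We measure the quality of $\theta$ by
$$\mathcal E(\theta)=\ell(\theta)-\inf_\Theta\ell+R(\theta),$$
where
$$R(\theta)=\frac1n\sum_{i=1}^n\left[(\hat y_i(\theta)-\hat y_i(\theta^*))^2+(v_i(\theta)-v_i(\theta^*))^2\right].$$
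The first part compares $\theta$ with exact maximum likelihood. The second compares its predictions with those of the true model.

### 2.1 Minibatch SGD Algorithm

A *sampling rule* is a distribution on subsets $\xi\subset[n]$ of size $m$. It may depend on the inputs but not on $y$. Since $\nabla\ell_\xi$ is unbiased for the gradient of
$$\bar\ell(\theta)=\mathbb E_\xi\,\ell_\xi(\theta),$$
this *minibatch loss* is what SGD optimizes. We write $\operatorname{gap}(\theta)=\bar\ell(\theta)-\inf_\Theta\bar\ell$ for the optimization error.

> **Algorithm 1.** Choose $\theta^{(0)}\in\Theta$ and a step size $\eta$. For $k=1,\dots,K$, draw $\xi_k$ independently and set
> $$\theta^{(k)}=\operatorname{Proj}_\Theta\big(\theta^{(k-1)}-\eta\nabla\ell_{\xi_k}(\theta^{(k-1)})\big).$$
> Return one of $\theta^{(0)},\dots,\theta^{(K-1)}$, chosen uniformly at random.

This is the update of Chen et al. with a constant step, a projection and a random output.

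### 2.2 Sampling Methods

Under *uniform sampling*, all $m$-subsets are equally likely. Under *nearby sampling*, an anchor $a$ is drawn uniformly from $[n]$. The minibatch $\xi(a)$ consists of $a$ and its $m-1$ Euclidean nearest neighbors, with ties broken in any fixed way.

## 3 Theoretical Guarantees

**Assumption 1 (Bounded signal-to-noise ratio).** For all $\theta$ and $i$, $\sigma_\theta^2\ge1$ and $(\Sigma_\theta)_{ii}\le\kappa$.

**Assumption 2 (Finite complexity).** There are $p,L\ge1$ such that, for each $\epsilon\in(0,1]$, the family $\{\Sigma_\theta\}$ contains an $\epsilon$-net of size at most $(L/\epsilon)^p$ in the entrywise maximum norm.

**Remark (Justification).** The constant $1$ in Assumption 1 only fixes the unit of $y$. Assumption 2 holds when $\Theta\subset\mathbb R^p$ is bounded and the entries of $\Sigma_\theta$ are Lipschitz in $\theta$. This covers variances, lengthscales, sums and products of kernels, and parametrized input maps.

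### 3.1 Uniform Sampling

**Theorem 1 (Transfer from minibatches to the full data).** Under Assumptions 1 and 2, consider uniform sampling with $2\le m\le n$. With probability at least $1-\delta$, simultaneously for all $\theta\in\Theta$,
$$\mathcal E(\theta)\le C\left[\frac nm\operatorname{gap}(\theta)+\frac n{m^2}\Big(p\log(Ln)+\log\frac1\delta\Big)\right].$$
Here $C$ depends only on $\kappa$.

**Remark.** The bound holds for every $\theta$, so it applies to the output of any optimizer. A minibatch of size $m\gg\sqrt{pn\log(Ln)}$ suffices, whatever the input dimension and the spectrum.

### 3.2 Nearby Sampling

**Assumption 3 (Gaussian scale mixtures).** The inputs lie in $\mathbb R^d$, and
$$k_\theta(x,x')=\int\exp\Big(-\frac{(x-x')^\top\Gamma(x-x')}{2s^2}\Big)\,\mu_\theta(ds,d\Gamma).$$
Here $\mu_\theta$ is a positive measure on $\{s>0,\ I\preceq\Gamma\preceq L_0I\}$, and $\int(s^h+s^{-h})\,d\mu_\theta\le L_0$ for fixed $h,L_0>0$.

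This covers RBF, Matérn and rational quadratic kernels, and their sums, with one lengthscale per coordinate and parameters in compact subsets of $(0,\infty)$. For Matérn kernels $s^2$ has a gamma distribution, and for rational quadratic kernels $s^{-2}$ does.

Let $\varphi_\theta$ be the spectral density of $k_\theta$, normalized to have integral $k_\theta(x,x)$. Define
$$\tau(A)=\int\Big(\varphi_{\theta^*}(\omega)-A\inf_\theta\varphi_\theta(\omega)\Big)_+d\omega .$$

**Theorem 2 (A minibatch size independent of $n$).** Under Assumptions 1–3, consider nearby sampling with $C\le m<n$. For every estimator $\hat\theta\in\Theta$ and every $A\ge\kappa$,
$$\mathbb E\,\mathcal E(\hat\theta)\le CA\left[\sqrt{\log m\cdot\mathbb E\operatorname{gap}(\hat\theta)}+\frac{(\log m)^{2d+1}}{\sqrt m}\right]+C\tau(A).$$
Here $C$ depends only on $\kappa,p,L,d,h,L_0$, and not on $n$ or the design.

**Remark (Rates).** Suppose that $\hat\theta$ minimizes $\bar\ell$.

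- For Matérn kernels of fixed smoothness, with unknown variance and lengthscales in compact ranges, the spectral densities have bounded ratios. Thus $\tau(A)=0$ for a constant $A$, and the error is $\tilde O(m^{-1/2})$.
- For RBF kernels with unknown variance and lengthscales in compact ranges, $\varphi_{\theta^*}\le A\inf_\theta\varphi_\theta$ on a ball of radius $c\sqrt{\log A}$ for large $A$. Thus $\tau(A)\le CA^{-c}$, and the error is $O(m^{-c'})$.
- Whenever the signal variance is bounded below, the moment condition gives $\inf_\theta\varphi_\theta>0$ everywhere. Then $\tau(A)\to0$, and the error vanishes as $m\to\infty$, uniformly over $n$ and designs.

### 3.3 Convergence of the Iterates

A *sum of kernels* is a family $\Sigma_\theta=\sum_{l=1}^p\theta_l\mathbf K_l$ with $\Theta=[1,\theta_{\max}]^p$. Here $\mathbf K_p=I$, and the other $\mathbf K_l$ are arbitrary kernel matrices with diagonal entries at most one. Define
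$$\mathcal E^+(\theta)=\mathcal E(\theta)+\|\nabla\ell(\theta)\|^2+\frac1n\big\|\Sigma_*^{-1/2}(\Sigma_\theta-\Sigma_*)\Sigma_*^{-1/2}\big\|_F^2 .$$
Up to a factor of two, the last term is the squared parameter error in the per-observation Fisher metric of the full data.

**Theorem 3 (Convergence of minibatch SGD).** For a sum of kernels, let $\hat\theta$ be the output of Algorithm 1 with $0<\eta\le c$ and any initial point.

1. Under uniform sampling with $2\le m\le n$,
$$\mathbb E\,\mathcal E^+(\hat\theta)\le C\left[\frac n{\eta mK}+\frac{n\log n}{m^2}\right].$$
2. Under Assumption 3 and nearby sampling with $C\le m<n$,
$$\mathbb E\,\mathcal E^+(\hat\theta)\le C\left[\sqrt{\frac{\log m}{\eta K}}+\frac{(\log m)^{2d+1}}{\sqrt m}\right].$$

The constants depend only on $p,\theta_{\max}$, and in part 2 also on $d,h,L_0$.

**Remark.** In part 1 the optimization term is of the order of one over the number of epochs. In part 2, the arithmetic needed for a given accuracy is independent of $n$, apart from the neighbor search.

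### 3.4 Lower Bounds

Consider the model of Chen et al. with an RBF kernel:
$$\Sigma_\theta=\theta_1\mathbf K+\theta_2I,\qquad \mathbf K_{ij}=e^{-\|x_i-x_j\|^2/2},\qquad\Theta=[1,3]^2,\qquad\theta^*=(2,2).$$
Call $\theta$ *stationary* if $\langle\nabla\bar\ell(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\Theta$. Every local or global minimizer of $\bar\ell$ is stationary.

**Theorem 4 (Sharpness).** There is an absolute constant $c>0$ with the following property. In each case below, for $n$ large enough, with probability at least $c$ every stationary $\theta$ satisfies $\ell(\theta)-\inf\ell\ge c\,\varepsilon$.

1. *Uniform sampling.* For $2\le m\le n/\log n$, there is a design in $\mathbb R$ with $\varepsilon=\min(1,n/m^2)$.
2. *Every sampling rule.* There is a design in $\mathbb R^n$ with $\varepsilon=1$ for every $m\le\sqrt n$ and every sampling rule.
3. *Nearby sampling.* For $n=m+\lceil\sqrt m\rceil$, there is a design in $\mathbb R$ with $\varepsilon=m^{-1/2}$.

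In cases 1 and 2, also $\|\nabla\ell(\theta)\|^2\ge c\,\varepsilon$.

**Remark.** Theorem 3 applies to this model. On the real line, a fixed small error over all designs therefore requires $m$ of order at least $\sqrt n$ under uniform sampling, but only a constant $m$ under nearby sampling.

## 4 Proof Sketch

Define the log-likelihood ratio and the Bhattacharyya distance on $V$ by
$$W_V(\theta)=|V|\big(\ell_V(\theta)-\ell_V(\theta^*)\big),$$
$$B_V(\theta)=\tfrac12\log\det\Big(\frac{\Sigma_\theta+\Sigma_*}2\Big)_V-\tfrac14\log\det(\Sigma_\theta)_V-\tfrac14\log\det(\Sigma_*)_V .$$
We omit the subscript when $V=[n]$, and a bar denotes the average over $V=\xi$. Note that $\bar W(\theta)\le m\operatorname{gap}(\theta)$.

The minibatch loss need not be close to the full loss. We prove one-sided comparisons instead.

- For uniform sampling, we compare KL divergences. A change of measure turns this into a comparison of $W$ with $\bar W$ on the observed data.
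- For nearby sampling, we compare $B$ with $\bar B$, by splitting each kernel into a low-rank part and a local part.
- In both cases, a small $W$ forces good predictions.

Put $D=p\log(Ln)$. The letter $Z$ denotes a nonnegative random variable, not depending on $\theta$, with $\mathbb P(Z>t)\le Ce^{-ct}$. It may change between lines. We use three standard facts.

**(F1)** If $\mathbb Ee^{X_\theta}\le1$ on a finite set $\mathcal M$, then $\max_{\mathcal M}X_\theta\le\log|\mathcal M|+Z$.

**(F2)** (Hanson–Wright; see Rudelson and Vershynin, 2013.) For standard normal $z$ and symmetric $M$, with probability at least $1-2e^{-t}$,
$$|z^\top Mz-\operatorname{tr}M|\le C(\|M\|_F\sqrt t+\|M\|t).$$
If $M\succeq0$, this gives $z^\top Mz\le C(\operatorname{tr}M+\|M\|t)$. In particular, $\|y\|^2/n$ and $\mathbb E_\xi\|y_\xi\|^2/m$ are variables of type $Z$.

**(F3)** For $\Sigma,\Sigma'\succeq I$, we have $\|\Sigma^{-1}-\Sigma'^{-1}\|\le\|\Sigma-\Sigma'\|$ and $|\log\det\Sigma-\log\det\Sigma'|\le\|\Sigma-\Sigma'\|_*$. Hence, if $|V|\le N$, moving to the nearest point of an $N^{-2}$-net changes $W_V$ by at most $1+\|y_V\|^2/N$, and $B_V$ by at most $1$.

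### 4.1 Key Lemmas

**Lemma 1 (Information retained by a minibatch).** Let $\Sigma_0,\Sigma_1\succeq I$ have diagonal entries at most $\kappa$, and let $\xi$ be uniform with $m\ge2$. Then
$$\mathbb E_\xi\Sigma_0^{[\xi]}\succeq\frac m{4\kappa n}\Sigma_0^{-1},\qquad 
\mathbb E_\xi\mathrm{KL}\big((\Sigma_1)_\xi\|(\Sigma_0)_\xi\big)\ge\Big(\frac m{4\kappa n}\Big)^2\mathrm{KL}(\Sigma_1\|\Sigma_0).$$

Bounds of the first kind are known from randomized block Newton methods (Qu et al., 2016). The second follows by using the first on two independent halves of the minibatch.

*Proof.* Let $\Sigma\succeq I$ have diagonal entries at most $\kappa$. For every vector $v$,
$$v^\top\Sigma^{[V]}v=\max\{2u^\top v-u^\top\Sigma u:\ u\text{ is supported on }V\}.\tag{1}$$
Thus $\Sigma^{[V]}$ increases with $V$.

Let $k=\lfloor m/2\rfloor$. Let $\xi_1$ and $\xi_2$ be independent sets, each formed by $k$ uniform draws with replacement. Completing $\xi_1\cup\xi_2$ at random to size $m$ gives a uniform $\xi$.

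If $i_1,\dots,i_k$ are the draws for $\xi_1$, put $P=\frac nk\sum_je_{i_j}e_{i_j}^\top$. Then $\mathbb EP=I$, and
$$\mathbb E[P\Sigma P]=\Big(1-\frac1k\Big)\Sigma+\frac nk\operatorname{diag}\Sigma\preceq\lambda\Sigma,\qquad\lambda=\frac{4\kappa n}m .$$
Taking $u=P\Sigma^{-1}v/\lambda$ in (1) gives $\mathbb E\Sigma^{[\xi_1]}\succeq\Sigma^{-1}/\lambda$. This proves the first claim.

For symmetric $\Delta$, the trace $\operatorname{tr}(M_1\Delta M_2\Delta)$ is increasing in each of $M_1,M_2\succeq0$. By independence of $\xi_1$ and $\xi_2$,
$$\mathbb E\operatorname{tr}\big[(\Sigma^{[\xi]}\Delta)^2\big]\ge\mathbb E\operatorname{tr}\big(\Sigma^{[\xi_1]}\Delta\Sigma^{[\xi_2]}\Delta\big)\ge\lambda^{-2}\operatorname{tr}\big[(\Sigma^{-1}\Delta)^2\big].\tag{2}$$
Now take $\Delta=\Sigma_1-\Sigma_0$ and $\Sigma_t=\Sigma_0+t\Delta$. Taylor's formula for $-\log\det$ gives
$$\mathrm{KL}(\Sigma_1\|\Sigma_0)=\frac12\int_0^1(1-t)\operatorname{tr}\big[(\Sigma_t^{-1}\Delta)^2\big]\,dt,$$
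and the same formula holds on each block $\xi$. Apply (2) to $\Sigma_t$ and integrate. ∎

Lemma 1 compares expectations. The variable $\bar W$ can fluctuate as much as its mean, so a concentration bound does not finish the proof. The next lemma compares the two likelihood ratios directly.

**Lemma 2 (Exponential transfer).** Under Assumption 1 and uniform sampling, let $\gamma=(m/(16\kappa n))^2$. For each $\theta$,
$$\mathbb E\exp\Big(\frac{\gamma W(\theta)-\bar W(\theta)}2\Big)\le1 .$$

*Proof.* Write $X=\gamma W-\bar W$, $Q_\theta=\Sigma_\theta^{-1}$ and $\bar Q_\theta=\mathbb E_\xi\Sigma_\theta^{[\xi]}$. By (1) and Lemma 1,
$$\gamma Q_\theta\preceq\bar Q_\theta\preceq Q_\theta\preceq I.$$
Multiplying the density of $y$ by $e^{X/2}$ gives a multiple of the Gaussian density with precision
$$\Xi^{-1}=\Big(1+\frac\gamma2\Big)Q_*-\frac12\bar Q_*+\frac12(\bar Q_\theta-\gamma Q_\theta).$$
This matrix satisfies $Q_*/2\preceq\Xi^{-1}\preceq2I$, so $I/2\preceq\Xi\preceq2\Sigma_*$. Therefore Lemma 1 applies to the pair $2\Xi,\,2\Sigma_\theta$, with $4\kappa$ in place of $\kappa$. It gives
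$$\overline{\mathrm{KL}}(\Xi\|\Sigma_\theta)\ge\gamma\,\mathrm{KL}(\Xi\|\Sigma_\theta).$$
Taking expectations under $\mathcal N(0,\Xi)$,
$$\mathbb E_\Xi X=\big[\gamma\,\mathrm{KL}(\Xi\|\Sigma_\theta)-\overline{\mathrm{KL}}(\Xi\|\Sigma_\theta)\big]+\overline{\mathrm{KL}}(\Xi\|\Sigma_*)-\gamma\,\mathrm{KL}(\Xi\|\Sigma_*).$$
The bracket is nonpositive, and taking marginals decreases KL. Hence $\mathbb E_\Xi X\le\mathrm{KL}(\Xi\|\Sigma_*)$. By the definition of $\Xi$,
$$\log\mathbb Ee^{X/2}=\tfrac12\mathbb E_\Xi X-\mathrm{KL}(\Xi\|\Sigma_*)\le0.\qquad∎$$

**Lemma 3 (Likelihood controls prediction).** Under Assumptions 1 and 2, the following hold simultaneously for all $\theta$, with constants depending only on $\kappa$.

1. $n\mathcal E(\theta)\le C(W(\theta)_++D+Z)$.
2. Under Assumption 3, for $A\ge\kappa$, we have $W(\theta)\le CA(B(\theta)+D+Z)+Y$. Here $Y\ge0$ does not depend on $\theta$, and $\mathbb EY=2n\tau(A)$.

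**Lemma 4 (Information retained by neighborhoods).** Under Assumptions 1 and 3, and nearby sampling with $C\le m<n$, every $\theta$ satisfies
$$\frac{B(\theta)}n\le C\sqrt{\frac{\log m}m\Big(\bar B(\theta)+(\log m)^{4d+1}\Big)} .$$
Here $C$ depends only on $\kappa,d,h,L_0$.

These two lemmas are proved in Appendices A and B.

### 4.2 Proof of Theorem 1

Apply Lemma 2 and (F1) on an $n^{-2}$-net, and extend to $\Theta$ by (F3). This gives
$$\gamma W(\theta)\le\bar W(\theta)+C(D+Z)\le m\operatorname{gap}(\theta)+C(D+Z)$$
for all $\theta$. Substitute this in Lemma 3(1) and use the tail bound for $Z$. ∎

### 4.3 Proof of Theorem 2

We use the classical identity $\mathbb Ee^{-W_V/2}=e^{-B_V}$, as in Zhang (2006). By Jensen's inequality over $\xi$, it gives $\mathbb Ee^{\bar B-\bar W/2}\le1$. Apply (F1) on an $m^{-2}$-net and then (F3). For all $\theta$,
$$\bar B(\theta)\le\tfrac12m\operatorname{gap}(\theta)+C\log m+Z .$$
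Insert this in Lemma 4 and apply both parts of Lemma 3 at $\hat\theta$. Take expectations, using concavity of the square root and $D/n\le C(\log m)/m$. ∎

## 5 Open Problems

1. Theorems 1 and 2 cover lengthscales, but they retain the optimization error $\operatorname{gap}(\theta)$. We bound that error for SGD only for sums of kernels. Which nonlinear families have no poor local minima?
2. The constant in Theorem 2 deteriorates quickly with $d$, and Theorem 4 shows that some dependence on dimension is necessary. Can an intrinsic dimension replace $d$?
3. Our results assume a correctly specified model and concern per-observation error. How much misspecification can the $\sqrt n$ threshold tolerate?

## 6 Conclusion

Minibatch GP training needs no spectral assumption once $m$ exceeds $\sqrt n$ by a logarithmic factor. Below $\sqrt n$, no sampling rule works for all designs. In fixed dimension, nearby sampling removes this barrier and uniform sampling does not.

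## Appendix A: Proof of Lemma 3

Fix $\theta$. Choose coordinates $z$ for $y$ in which $Q_*=I$ and $Q_\theta=\operatorname{diag}(r_j)$. Put $u_j=(r_j-1)/(r_j+1)$ and
$$T(y)=y^\top(Q_\theta-Q_*)(Q_\theta+Q_*)^{-1}(Q_\theta-Q_*)y=\sum_j(r_j+1)u_j^2z_j^2 .$$
Direct calculation gives
$$W=\frac12\sum_j\big[(r_j-1)z_j^2-\log r_j\big]=\frac T2+\sum_j(u_jz_j^2-\operatorname{artanh}u_j),\tag{3}$$
$$B=-\frac14\sum_j\log(1-u_j^2)\ge\frac14\sum_ju_j^2 .$$

**Part 1.** Gaussian integration and the inequality $1-u^2/4\ge(1-u^2)^{1/4}$ give
$$\mathbb Ee^{T/16-W/2}=\prod_j(1-u_j^2)^{1/4}(1-u_j^2/4)^{-1/2}\le e^{-B/2}.$$
By (F1), on an $n^{-2}$-net,
$$0\le T/16+B/2\le W/2+2D+Z.\tag{4}$$
With (F3), this shows $\inf_\Theta W\ge-C(D+Z)$. Therefore $n(\ell(\theta)-\inf\ell)\le W(\theta)+C(D+Z)$.

For the predictions, recall that
$$v_i(\theta)=1/(Q_\theta)_{ii}\in[1,\kappa],\qquad \hat y_i(\theta)=y_i-v_i(\theta)(Q_\theta y)_i.$$
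Put $d_i=(Q_\theta-Q_*)_{ii}$. Then
$$nR(\theta)\le C\Big[\|(Q_\theta-Q_*)y\|^2+\sum_id_i^2+\sum_id_i^2(Q_*y)_i^2\Big].$$
Since $Q_\theta+Q_*\preceq2I$, the first term is at most $2T$. For the same reason, the second is at most $\|Q_\theta-Q_*\|_F^2\le4\sum u_j^2\le16B$.

The third term is the squared norm of a Gaussian vector whose covariance has trace at most $16B$ and norm at most $1$. By (F2), it is at most $C(B+D+Z)$ throughout the net. Now (4) gives $nR\le C(W_++D+Z)$ on the net. By (F3), moving off the net changes $\sqrt{nR}$ by at most $C(1+\|y\|/n)$.

**Part 2.** On an enlarged probability space, write $y=y^\circ+f$ with independent Gaussian terms. Here $f$ consists of the values of a process with spectral density $(\varphi_{\theta^*}-A\inf_\theta\varphi_\theta)_+$. The term $y^\circ$ contains the rest of the signal and the noise. Then $\mathbb E\|f\|^2=n\tau(A)$. The covariance of $y^\circ$ is at most $\Sigma_*$, and at most $A\Sigma_\theta$ for every $\theta$.

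We have $T(y)/2\le T(y^\circ)+2\|f\|^2$. In the coordinates $z$, the covariance of $y^\circ$ is at most $I$ and at most $A\operatorname{diag}(1/r_j)$. As a Gaussian quadratic form, $T(y^\circ)$ therefore has norm at most $A+1$ and trace at most $(A+1)\sum u_j^2$.

The last sum in (3) has mean at most $2B$, because $u-\operatorname{artanh}u\le-\frac12\log(1-u^2)$. Its coefficients satisfy $|u_j|\le1$ and $\sum u_j^2\le4B$. Apply (F2) to both forms on the net, then (F3), and set $Y=2\|f\|^2$. ∎

## Appendix B: Proof of Lemma 4

Throughout, $m$ exceeds a constant depending on $\kappa,d,h,L_0$.

### B.1 Local Scales

Let $\rho_i$ be the distance from $x_i$ to its $m$th nearest other input. The open ball of radius $\rho_i$ contains at most $m$ inputs, all in $\xi(i)$. The closed ball contains more than $m$. Also $|\rho_i-\rho_j|\le\|x_i-x_j\|$.

Put $\Lambda=(\log m)^2$ and $s_\pm=m^{\pm2/h}$. Let $t_-$ be the largest power of two not exceeding $s_-$, and let $t_+$ be the smallest power of two that is at least $2\Lambda s_+$. Clip $\rho_i$ to $[t_-,t_+]$ and round down to a power of two. Call the result $t_i$, the *level* of $i$. There are $O(\log m)$ levels.

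For $t<t_+$, a *cell* is a nonempty set consisting of the level-$t$ points in one cube of the grid of side $t$. Each cell has more than $m$ inputs within distance $2t$ of it. Each input is that close to at most $C$ cubes. Hence there are at most $C(n/m)\log m$ cells.

Let $\Sigma$ be any of $\Sigma_\theta$, $\Sigma_*$ and their average, with mixing measure $\mu$ and noise variance $\sigma^2$. Represent its kernel by the features $e^{\mathrm i\omega\cdot x}$, where $(s,\Gamma)$ has measure $\mu$ and, given these, $\omega\sim\mathcal N(0,\Gamma/s^2)$. Split the feature of $x_i$ according to $s$:

- the *fine* part has $s\in[s_-,s_+]$ and $s\le t_i/\Lambda$;
- the *coarse* part has $s\in[s_-,s_+]$ and $s>t_i/\Lambda$;
- the remainder has squared norm at most $L_0/m^2$, by the moment condition.

Points of level at least $t_+/2$ have no coarse part. Points of level at most $2t_-$ have no fine part.

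Let $\tilde{\mathbf K}$ be the Gram matrix of the fine parts, and set $\tilde\Sigma=\tilde{\mathbf K}+\sigma^2I$. This construction is linear in $(\mu,\sigma^2)$. Let $\tilde B_V$ be the Bhattacharyya distance between $\tilde\Sigma_\theta$ and $\tilde\Sigma_*$ on $V$.

### B.2 The Coarse Parts Have Low Rank

The next step uses a Taylor expansion of the kind used in the fast Gauss transform (Greengard and Strain, 1991).

**Lemma 5.** If $V$ meets at most $N$ cells, $N\ge1$, and $|V|\le Nm$, then $|B_V-\tilde B_V|\le CN(\log m)^{4d+1}$.

*Proof.* On each cell, replace the coarse feature by its Taylor polynomial in $x$ of degree less than $q$, centered at a point of the cell. For a displacement $v$ in the cell, $\omega\cdot v$ is Gaussian with variance at most $L_0d\Lambda^2$. The mean squared remainder is at most
$$\frac{\mathbb E|\omega\cdot v|^{2q}}{(q!)^2}\le\frac{(2L_0d\Lambda^2)^q}{q!}\le e^{-q}\le m^{-2}$$
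for $q=\lceil2e^2L_0d\Lambda^2\rceil$.

Let $\mathbf K'$ be the Gram matrix on $V$ of the fine parts plus these polynomials. Each feature has moved by at most $C/m$. So $\mathbf K'$ is within $C|V|/m\le CN$ of the true kernel matrix in nuclear norm.

The quadratic forms of $\mathbf K'$ and $\tilde{\mathbf K}_V$ agree on vectors that annihilate all polynomials of degree less than $q$ on every cell. These vectors form a subspace of codimension at most $r=Nq^d$. Hence $\lambda_{j+r}(\mathbf K')\le\lambda_j(\tilde{\mathbf K}_V)$, and the same holds with the matrices exchanged.

Both traces are at most $C|V|$. After adding $\sigma^2I$, the log determinants therefore differ by at most $r\log(1+C|V|/r)\le Cr\log m$. Combine this with (F3) for each of the three determinants in $B_V$. ∎

### B.3 The Fine Parts Are Local

Let $v(i\mid P)$ be the conditional variance of coordinate $i$ given the coordinates in $P$, under $\tilde\Sigma$. Put $\mathcal B_i=\{j:\|x_j-x_i\|\le t_i/8\}$.

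**Lemma 6.** If $t_i>t_-$, then for every $P\subset[n]\setminus\{i\}$,
$$0\le\log v(i\mid P\cap\mathcal B_i)-\log v(i\mid P)\le1/m .$$

*Proof.* We adapt the exponential conjugation of Combes and Thomas (1973). Put $t=t_i$ and $V=(P\cap\mathcal B_i)\cup\{i\}$. Since $\rho_i\ge t$, we have $|V|\le m$. All points of $\mathcal B_i$ have level $t/2$, $t$ or $2t$, so their fine parts involve only $s\le2t/\Lambda$.

Let $\beta\in\mathbb R^d$ have length $(\log m)^{5/4}/(2t)$. Fix $(s,\Gamma)$ with $s\le2t/\Lambda$, and let $g_s(x)=e^{-x^\top\Gamma x/(2s^2)}$. The variable $\zeta=s^2\beta^\top\Gamma^{-1}\omega$ is Gaussian with variance $\nu\le(\log m)^{-3/2}$. Completing the square gives, for real $u$,
$$\sum_{j,k\in V}u_ju_k\,g_s(x_j-x_k)e^{\beta\cdot(x_j-x_k)}=e^{\nu/2}\,\mathbb E\Big[\cos\zeta\,\Big|\sum_ju_je^{\mathrm i\omega\cdot x_j}\Big|^2\Big].$$
The cosine is negative only if $|\zeta|>\pi/2$. The right side is therefore at least $-4me^{-(\log m)^{3/2}}\|u\|^2$.

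Apply this with $u$ restricted to the points whose fine part contains $s$, and integrate over $\mu$. With $E=\operatorname{diag}(e^{\beta\cdot x_j})$, we obtain $u^\top E\tilde\Sigma_VE^{-1}u\ge\|u\|^2/2$. Thus $\|E\tilde\Sigma_V^{-1}E^{-1}\|\le2$.

Let $g=\tilde\Sigma^{[V]}e_i$. Choosing $\beta$ in the direction of $x_k-x_i$ shows that $|g_k|\le2$ for all $k$, and
$$|g_k|\le2e^{-(\log m)^{5/4}/32}\quad\text{if }\|x_k-x_i\|\ge t/16.\tag{5}$$

For $k\in V$ and any $j$,
$$|\tilde{\mathbf K}_{jk}|\le\kappa\exp\big(-\Lambda^2\|x_j-x_k\|^2/(8t^2)\big).$$
This entry vanishes unless $j$ has a fine part, which forces $\rho_j\ge s_-$. A set of diameter less than $s_-$ contains at most $m$ such points. A ball of radius $rt$, with $r\ge1$, therefore contains at most $m^Cr^d$ of them.

It follows that column $k$ of $\tilde{\mathbf K}$ has norm at most $m^C$. Its entries at distance at least $t/16$ from $x_k$ have total norm at most $m^Ce^{-c\Lambda^2}$.

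On $V'=P\cup\{i\}$, the residual $w=e_i-\tilde\Sigma_{V'}g$ is supported outside $\mathcal B_i$. Split the columns $k\in V$ according to whether $\|x_k-x_i\|\ge t/16$. The column bounds and (5) give $\|w\|\le m^Ce^{-c(\log m)^{5/4}}$. Since $g^\top w=0$,
$$\frac1{v(i\mid P)}-\frac1{v(i\mid P\cap\mathcal B_i)}=w^\top\tilde\Sigma_{V'}^{-1}w\in[0,\|w\|^2].$$
Both variances lie in $[1,\kappa]$, so the claim follows. ∎

### B.4 Most Points Lie Well Inside Many Minibatches

For points $a,i$ of the same level $t>t_-$, say that $a$ *covers* $i$ if $\|x_a-x_i\|<\rho_a-t/8$. Every such point covers itself. Let $N_i$ be the number of points that cover $i$.

**Lemma 7.** For each level $t>t_-$ and each $u>0$, at most $Cun/m$ points of that level have $N_i\le u$.

*Proof.* Let $U$ be the set of these points. There are at most $u|U|$ covering pairs within $U$. So at least half of the points of $U$ cover at most $2u$ points of $U$.

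Among those points, repeatedly select one of largest $\rho_a$ that is not covered by an earlier selection. This selects at least $|U|/(4u)$ centers. Any two satisfy
$$\|x_a-x_b\|\ge\max(\rho_a,\rho_b)-t/8\ge7t/8.\tag{6}$$

We bound the overlap of their closed balls of radii $\rho_a$ by a cone argument, as in Stone (1977). Fix $x$ and consider the centers whose balls contain it. By (6), at most one lies within $3t/8$ of $x$.

Suppose that two other centers $a,b$ subtend an angle of at most $\pi/6$ at $x$, at distances $r_a\ge r_b>3t/8$. The cosine rule gives
$$\|x_a-x_b\|\le r_a-r_b/3<\rho_a-t/8,$$
which contradicts (6). The overlap is therefore bounded in terms of $d$. Each ball contains more than $m$ inputs, so there are at most $Cn/m$ centers. ∎

### B.5 Completion of the Proof

The chain rule for determinants gives $\tilde B_V=\sum_{i\in V}b_i(V)$, where
$$b_i(V)=\tfrac12\log v_{\rm av}(i\mid P)-\tfrac14\log v_\theta(i\mid P)-\tfrac14\log v_*(i\mid P),\qquad P=V\cap[i-1].$$
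The subscripts refer to the three versions of $\tilde\Sigma$.

A conditional variance is a minimum of linear functions of the covariance, so it is concave. Hence $0\le b_i(V)\le\frac12\log\kappa$. The same argument for the original matrices, in a suitable order, shows that $B_V$ increases with $V$ and that $\bar B\le Cm$.

Write $b_i=b_i([n])$ and $\ell_0=(\log m)^{4d+1}$.

*Points of level $t>t_-$.* For such an anchor $a$, let $V(a)$ consist of the points at distance less than $\rho_a$ whose level is $t/2$, $t$ or $2t$. Then $V(a)\subset\xi(a)$, and $V(a)\supset\mathcal B_i$ whenever $a$ covers $i$.

If $t<t_+$, then $\rho_a<2t$, so $V(a)$ meets at most $C$ cells. If $t=t_+$, no point of $V(a)$ has a coarse part, and the proof of Lemma 5 gives $|B_{V(a)}-\tilde B_{V(a)}|\le C$. An anchor covers at most $m$ points, so Lemmas 5 and 6 give
$$\sum_{i\text{ covered by }a}b_i\le1+\tilde B_{V(a)}\le B_{\xi(a)}+C\ell_0 .$$
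Summing over $a$ yields $\sum_iN_ib_i\le n(\bar B+C\ell_0)$. By Lemma 7, for every $u>0$,
$$\sum_{t_i>t_-}b_i\le\frac{n(\bar B+C\ell_0)}u+\frac{Cun\log m}m.\tag{7}$$

*Points of level $t_-$.* Here $\rho_a<2t_-$, so every point of $\xi(a)$ has level at most $2t_-$ and has no fine part. Thus $\tilde B_{\xi(a)}=mb_a$. Also $\xi(a)$ meets at most $C$ cells. Lemma 5 gives
$$\sum_{t_a=t_-}b_a\le n(\bar B+C\ell_0)/m.\tag{8}$$

Finally, Lemma 5 with $V=[n]$ gives $B\le\sum_ib_i+C(n/m)\ell_0\log m$. Optimizing $u$ in (7) gives the bound stated in Lemma 4. That bound absorbs (8) and the last error term, since $\bar B\le Cm$ and $\ell_0\log m\le Cm$. ∎

## Appendix C: Proof of Theorem 3

For a sum of kernels, define
$$F_V(\theta)=\big\|(\Sigma_*)_V^{-1/2}(\Sigma_\theta-\Sigma_*)_V(\Sigma_*)_V^{-1/2}\big\|_F^2,\qquad G_V(\theta)=\langle\nabla W_V(\theta),\theta-\theta^*\rangle .$$

**Lemma 8.** For each $V$ of size $N\ge2$, there is a random variable $U_V\ge0$ with $\mathbb EU_V\le C\log N$ such that, for all $\theta$,
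$$\min(W_V,G_V)\ge cF_V-U_V,\qquad\max\big(W_V,\|\nabla W_V\|^2/N\big)\le CF_V+U_V .$$

*Proof.* Restrict all matrices to $V$ and use the coordinates of Appendix A. Now $r_j\in[1/\theta_{\max},\theta_{\max}]$, so $F_V\asymp\sum(r_j-1)^2$. By linearity in $\theta$,
$$G_V=\frac12\sum_j(1-r_j)(1-r_jz_j^2).$$
Both $W_V$ and $G_V$ have mean of order $F_V$, and their quadratic coefficients are at most $C|r_j-1|$ in absolute value. By (F2), each differs from its mean by at most $C(\sqrt{F_Vt}+t)$, with probability at least $1-2e^{-t}$.

Next, $P_l=Q_\theta^{1/2}\mathbf K_lQ_\theta^{1/2}$ satisfies $0\preceq P_l\preceq I$. Hence
$$|\mathbb E\,\partial_lW_V|=\tfrac12\big|\operatorname{tr}\big[P_l(I-Q_\theta^{1/2}\Sigma_*Q_\theta^{1/2})\big]\big|\le C\sqrt{NF_V}.$$
By (F2), $\partial_lW_V$ differs from its mean by at most $C(\sqrt{Nt}+t)$, with the same probability.

A union bound on a grid of spacing $1/N$ gives all these estimates with $t=C\log N+Z$. The claims then hold on the grid with error term $C(t+t^2/N)$. The gradients of $W_V$, $G_V$ and $F_V$, and the Hessian of $W_V$, are bounded by $C(N+\|z\|^2)$, where $\|z\|^2=y^\top\Sigma_*^{[V]}y$. Extending to $\Theta$ therefore adds at most $C(1+\|z\|^2/N)^2$. ∎

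Projection onto $\Theta$ does not increase the distance to $\theta^*$. For $\eta\le c$, Lemma 8 thus gives
$$\|\theta^{(k)}-\theta^*\|^2\le\|\theta^{(k-1)}-\theta^*\|^2-\frac{c\eta}mF_{\xi_k}(\theta^{(k-1)})+\frac{3\eta}mU_{\xi_k}.$$
The minibatch $\xi_k$ is independent of $y$ and $\theta^{(k-1)}$. Summing over $k$ and taking expectations gives
$$\mathbb E\bar F(\hat\theta)\le C\Big(\frac m{\eta K}+\log m\Big).$$
Lemma 8 also gives $m\operatorname{gap}(\theta)\le C\bar F(\theta)+2\bar U$. For every sampling rule, it follows that
$$\mathbb E\operatorname{gap}(\hat\theta)\le C\Big(\frac1{\eta K}+\frac{\log m}m\Big).$$

Now apply Theorem 1, integrated over $\delta$, or Theorem 2 with $A=\kappa=p\theta_{\max}$, for which $\tau(A)=0$. This bounds $\mathbb E\,\mathcal E(\hat\theta)$. Finally, $W\le n\mathcal E$, so Lemma 8 with $V=[n]$ gives $\mathcal E^+\le C(\mathcal E+U_{[n]}/n)$. ∎

## Appendix D: Proof of Theorem 4

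### D.1 A Common Argument

Fix $v\in\mathbb R^2$ with $\|v\|\le2$. Put $\Delta=v_1\mathbf K+v_2I$ and $\psi(\theta)=\langle v,\nabla\bar W(\theta)\rangle$. In each case we find $r\ge1$ such that
$$\operatorname{Var}\psi(\theta^*)\ge cr,\qquad\mathbb E\sup_\Theta\|\nabla\psi\|\le Cr.\tag{9}$$

The variable $\psi(\theta^*)$ is a centered Gaussian quadratic form, so its fourth moment is at most $15$ times its squared variance. The Paley–Zygmund and Markov inequalities show that, with probability at least $1/120$, both $|\psi(\theta^*)|\ge c\sqrt r$ and $\sup\|\nabla\psi\|\le Cr$.

A stationary point either lies on the boundary of $\Theta$ or is a zero of $\psi$. On this event, every stationary point therefore satisfies
$$\|\theta-\theta^*\|^2\ge c/r.$$

We also find $M$ with $F_{[n]}(\theta)\ge cM\|\theta-\theta^*\|^2$ and $M/(r\log n)\to\infty$. By Lemma 8 and Markov's inequality, with probability at least $c$ every stationary point then has
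$$\min(W,G_{[n]})\ge cM\|\theta-\theta^*\|^2.$$
This gives $\ell(\theta)-\inf\ell\ge cM/(nr)$. When $M=n$, it also gives $\|\nabla\ell(\theta)\|^2\ge c/r$.

Two observations are used to verify (9).

*Variance.* The quadratic part of $\psi(\theta^*)$ is $-\frac12y^\top\Psi y$, where $\Psi=\mathbb E_\xi[\Sigma_*^{[\xi]}\Delta\Sigma_*^{[\xi]}]$. If $\sum_ju_ju_j^\top\preceq\Sigma_*$, then the matrix with columns $\Sigma_*^{-1/2}u_j$ is a contraction. Hence
$$\operatorname{Var}\psi(\theta^*)=\tfrac12\|\Sigma_*^{1/2}\Psi\Sigma_*^{1/2}\|_F^2\ge\tfrac12\sum_j(u_j^\top\Psi u_j)^2.\tag{10}$$

*Derivative.* Let $\lambda_j$ be the eigenvalues of $\mathbf K_\xi$ in decreasing order, and put $\delta_j=v_1\lambda_j+v_2$. The contribution of $\xi$ to $\psi$ is
$$\frac12\sum_j\delta_j\left[\frac1{\theta_1\lambda_j+\theta_2}-\frac{(2\lambda_j+2)z_j^2}{(\theta_1\lambda_j+\theta_2)^2}\right],$$
with independent standard normal $z_j$. Its gradient has the form
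$$\sum_j\delta_j\big[f_1(\lambda_j,\theta)+f_2(\lambda_j,\theta)z_j^2\big].\tag{11}$$
Uniformly in $\theta$, the functions $f_1,f_2$ are bounded by $C/(1+\lambda)$ and are Lipschitz in $\lambda\in[0,1]$. In particular,
$$\mathbb E\sup\|\nabla\psi\|\le C\,\mathbb E_\xi\operatorname{rank}\Delta_\xi.\tag{12}$$

### D.2 Uniform Sampling

Take $r=\lceil m^2/n\rceil$ clusters, each of size $N=\lceil n/(4m)\rceil$. For large $n$, we have $N\ge2$, $mN/n\in[1/4,1/2]$ and $rN\le n/4$. Divide the remaining indices into pairs, with at most one left over. Place all indices of the $b$th group at the point $bR$ of the line.

As $R\to\infty$, $\mathbf K$ tends to a block diagonal matrix with all-ones blocks. For fixed $n$ and $m$, the quantities in (9) and the coefficients of the quadratic form $F_{[n]}$ are continuous in $\mathbf K$. It suffices to treat the limit and then take $R$ large.

Let $v=(1,-1)$. A group that meets $\xi$ in $j$ points contributes at most $j(j-1)$ to $\operatorname{rank}\Delta_\xi$. The expected rank is thus at most $(m/n)^2(rN^2+n)\le Cr$. Apply (12).

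Use the cluster indicators in (10). For each of them,
$$u^\top\Psi u=\mathbb E\frac{j(j-1)}{(2j+2)^2}\ge\frac{\mathbb P(j\ge2)}{18}.$$
We have $\mathbb E\,j(j-1)\ge1/64$, and all factorial moments of $j$ are at most $1$. Cauchy–Schwarz gives $\mathbb P(j\ge2)\ge c$, which proves (9).

There are at least $n/3$ pairs, and each contributes the eigenvalues $0$ and $2$ to $\mathbf K$. So we may take $M=n$.

### D.3 Every Sampling Rule

Take an $n\times n$ principal submatrix of a symmetric Sylvester–Hadamard matrix of order less than $2n$. Set its diagonal to zero and divide by $\sqrt n$. The resulting matrix $H$ has off-diagonal entries $\pm n^{-1/2}$, and $\|H\|\le2$. With $J=\mathbf 1\mathbf 1^\top$, put
$$\mathbf K=\tfrac12(J+I)+\tfrac18H .$$
For $i\ne j$, we have $-\log\mathbf K_{ij}=\alpha-\beta H_{ij}$, where $\alpha\ge\log2$ and $\beta=\sqrt n\operatorname{artanh}(1/(4\sqrt n))<0.26$. Hence $\alpha I+\beta H$ is positive definite. Points of $\mathbb R^n$ with this Gram matrix have RBF kernel matrix $\mathbf K$.

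Take $r=1$ and $v=(1,-1/2)$, so that $\Delta=J/2+H/8$. Every set $\xi$ of size $m\le\sqrt n$ satisfies $\|H_\xi\|_F\le1$.

For the variance, use $u=\mathbf 1$ in (10), which is allowed because $J\preceq\Sigma_*$. Put $w=\Sigma_*^{[\xi]}\mathbf 1$ and $s=\mathbf 1^\top w$. Then $s\ge1/4$ by (1), and $\|w\|^2\le s/2$. Therefore
$$w^\top\Delta w\ge s^2/2-s/16\ge1/64 .$$

For the derivative, the Hoffman–Wielandt inequality gives
$$(\delta_1-m/2)^2+\sum_{j\ge2}\delta_j^2\le1/64.$$
Since $\operatorname{tr}\Delta_\xi=m/2$, we also have $|\sum_{j\ge2}\delta_j|\le1/8$. In (11), replace $\lambda_j=1/2+\delta_j$ by $1/2$ for $j\ge2$, using the Lipschitz bound. The supremum of the norm of (11) is then at most
$$C\Big[1+z_1^2+\Big|\sum_{j\ge2}\delta_jz_j^2\Big|+\sum_{j\ge2}\delta_j^2(1+z_j^2)\Big],$$
which has bounded expectation. Both estimates hold for every $\xi$, so (9) holds for every sampling rule.

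The eigenvalues of $I/2+H/8$ lie in $[1/4,3/4]$ and have empirical variance $(n-1)/(64n)$. By interlacing, the eigenvalues of $\mathbf K$ other than the largest lie in the same interval and have variance at least $c$. So we may take $M=n$.

### D.4 Nearby Sampling

Place $m$ inputs at $0$ and the other $k=\lceil\sqrt m\rceil$ at $3,6,\dots,3k$. Take $r=1$ and $v=(1,0)$, so that $\Delta=\mathbf K\succeq0$.

With probability $m/n$, the minibatch is the cluster at $0$ and $\Delta_\xi$ has rank one. Otherwise its rank is at most $k+1$. The expected rank is bounded, so (12) applies.

In (10), let $u$ be the column of $\mathbf K$ belonging to an input at $0$. Then $uu^\top\preceq\mathbf K\preceq\Sigma_*$, and
$$u^\top\Psi u\ge\frac mn\cdot\frac{m^2}{(2m+2)^2}\ge c.$$
This proves (9).

The kernel matrix of the $k+1$ distinct locations has spectrum in $[1/2,3/2]$, by diagonal dominance. The nonzero eigenvalues of $\mathbf K$ are those of a positive rank-one perturbation of that matrix. Thus $\mathbf K$ has $k$ eigenvalues in $[1/2,3/2]$ and $m-1$ equal to zero. We may take $M=\sqrt m$, and then $M/(nr)\ge c/\sqrt m$. ∎
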